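# The Logarithmic Cost of Consistent Aspirations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bendor, Mookherjee and Ray (1994) show that satisficing players whose aspirations match their average payoffs can reach efficient outcomes as the probability $\epsilon$ of a tremble vanishes. We determine how fast. Keep their assumptions, and require that a failed action not gain weight and that learning be Lipschitz in the aspiration. Then (i) in every generic game with at least three actions per player, either aspirations miss average payoffs or payoffs miss the Pareto frontier by at least a constant times $1/\log(1/\epsilon)$; (ii) if reinforcement is at least proportional to the surplus over aspiration, this order is attained at every efficient, strictly individually rational pure outcome without payoff ties; (iii) for Bush–Mosteller learners in a class of dilemmas larger than $2\times2$, the exact constant is a sum of two dilogarithms and does not depend on the payoffs; (iv) for identical Bush–Mosteller learners in the Prisoners' Dilemma, the error has exact order $\exp(-\sqrt{2\ell\log(1/\epsilon)})/\sqrt{\log(1/\epsilon)}$, where $\ell$ measures the response to mutual defection; and (v) if aspirations are held at their limit values, a formulation previously asserted to be equivalent, Bush–Mosteller learners reach none of these outcomes and equilibrium can fail to exist.

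## 1 Introduction

We ask how rare mistakes must be before two satisficing players with realistic aspirations can cooperate. The setting is that of Bendor, Mookherjee and Ray (1994), henceforth BMR. Each player holds a mixed strategy. He moves weight toward an action that pays more than his aspiration, and away from one that pays less. With probability $\epsilon$ he trembles and starts afresh. Aspirations must agree with long run average payoffs. BMR prove that, as $\epsilon$ vanishes, every Pareto efficient and strictly individually rational pure outcome can be sustained. The agreement between aspirations and payoffs is approximate in general, and exact in the symmetric case.

These theorems give no rate. If aspirations are held a small fixed distance below the cooperative payoffs, each tremble spoils a bounded number of periods on average, and the loss is $O(\epsilon)$. One might hope for the same under consistency, or at least for some power of $\epsilon$. We show that the true rates are far slower.

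Our general lower bound adds two conditions to those of BMR: a failed action does not gain weight, and the learning rule is Lipschitz in the aspiration. The first belongs to their verbal description of learning, though not to their axioms. Write $\Lambda=\log(1/\epsilon)$. The main findings are these.

1. In a generic game with at least three actions per player, no aspirations are both consistent and efficient to better than order $1/\Lambda$. This covers mixed as well as pure play. The order is attained at the outcomes in BMR's cooperation theorem, provided they have no payoff ties and reinforcement is at least proportional to the surplus.

2. For Bush–Mosteller learners in a class of dilemmas larger than $2\times2$, cooperation has a sharp threshold. It lies at aspirations $\Gamma/\Lambda$ below the cooperative payoffs. The constant $\Gamma$ is explicit, and depends only on the numbers of actions and the sensitivity to small surpluses.

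3. The Prisoners' Dilemma belongs to a small exceptional class. For identical Bush–Mosteller learners its error has exact order $\Lambda^{-1/2}e^{-\sqrt{2\ell\Lambda}}$, where $\ell$ measures the response to mutual defection. This still vanishes more slowly than any power of $\epsilon$.

4. BMR define equilibrium with nearly consistent aspirations in two ways and state that the definitions are equivalent. They are not. Under the one that holds aspirations fixed, both the cooperation theorem and the existence theorem fail for Bush–Mosteller learners.

Section 2 explains the argument informally and discusses earlier work. Section 3 sets out the model. Section 4 proves the general bounds, and Section 5 computes the Bush–Mosteller rates. Section 6 draws the consequences for BMR's equilibrium notions, and Section 7 concludes.

## 2 Overview of the Argument

A rule that is continuous in the aspiration, and does not reinforce failures, cannot reinforce an action that exactly meets the aspiration. So as realistic players come closer to the cooperative payoff, that payoff encourages them less.

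Suppose aspirations lie a distance $x$ below the cooperative payoffs, and each player has at least three actions. Any departure from cooperation leaves the deviator with substantial weight on a wrong action. If the departure succeeds, it is reinforced. If it fails, he tries all the alternatives, including other wrong ones. The only way back is an unbroken run of about $1/x$ cooperative rounds, whose probability is exponentially small in $1/x$. Such runs must occur more often than trembles. This forces $x$ to be at least of order $1/\Lambda$.

The Prisoners' Dilemma has a shortcut. Mutual defection disappoints both players, and each has only one alternative, so both move firmly toward cooperation. But they must take this step about $\log(1/x)$ times without a unilateral defection, and each step makes the next less likely. The resulting probability is exponentially small in $\log^2(1/x)$, which accounts for the square root in the rate.

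The closest theoretical results are limit theorems. Bendor, Mookherjee and Ray (2001) characterize pure steady states when aspirations adjust between rounds of play. Karandikar, Mookherjee, Ray and Vega-Redondo (1998), Cho and Matsui (2005), and Chasparis, Arapostathis and Shamma (2013) obtain cooperation with evolving aspirations. In those three models a satisfied player simply repeats a pure action, so the obstacle studied here is absent. Izquierdo et al. (2007, 2008) analyze Bush–Mosteller learning with fixed aspirations, with and without mistakes.

The idea that adapting aspirations can undermine reinforcement is not new. Börgers and Sarin (2000) show that they can generate probability matching in one-person problems. Macy and Flache (2002) describe cooperation as a random walk into a self-reinforcing state, and find in simulations that habituation disrupts it. Masuda and Nakamura (2011), also by simulation, trace the difficulty to weak sensitivity to the surplus over aspiration. To our knowledge, no earlier work bounds the cost of consistency in terms of the tremble probability or determines its rate.

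## 3 The Model

Players A and B have action sets $\mathcal A$ and $\mathcal B$, of sizes $m,n\ge2$. An outcome $c=(a,b)$ pays them $f(c)$ and $g(c)$. The *feasible set* is the convex hull of these payoff vectors. A state is a pair of mixed strategies $\gamma=(\alpha,\beta)$, and it produces $c$ with probability $\gamma(c)=\alpha(a)\beta(b)$. Aspirations are numbers $F$ and $G$.

### 3.1 Learning Rules

After playing $a$ and receiving $f$, player A moves to $\alpha'=L^A(\alpha,a,f,F)$. Call the play a *success* if $f>F$ and a *failure* if $f<F$. With independent probability $\epsilon$ he instead *trembles*, drawing a new strategy from a distribution $\nu^A$ with full support. Everything stated for A applies to B as well. BMR's assumptions are the following.

**(A1)** *$L^A$ is continuous in $(\alpha,F)$.*

**(A2)** *If $f>F$, there is $k=k(f,F)\in(0,1)$ such that $\alpha'(a)\ge\alpha(a)^k$ and $\alpha'(a)>0$ for all $\alpha$ and $a$.*

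**(A3)** *If $f<F$, then $\alpha'(a')>0$ for all $\alpha$ and all $a'\ne a$.*

**(A4)** *An action left unplayed during a failure followed by a success has positive weight afterward.*

**(A5)** *An action with weight at least $1/m$ has positive weight in each of the next two periods.*

We shall use three further conditions, the first two for lower bounds and the third for upper bounds.

**(B1: failure is not reinforced)** *If $f<F$, then $\alpha'(a)\le\alpha(a)$.*

**(B2: bounded sensitivity)** *For each $a$ and $f$, $L^A$ is Lipschitz in $F$ near $F=f$, uniformly in $\alpha$.*

**(B3: proportional reinforcement)** *For each $f$ there is $\eta>0$ such that (A2) holds with $k=1-\eta(f-F)$ whenever $f-F>0$ is small.*

The leading example is the *Bush–Mosteller rule* (Bush and Mosteller, 1955):
$$\alpha'=(1-\theta)\alpha+\theta\tau,\qquad \theta=\theta_A(f-F).$$
Here $\tau$ is the point mass at $a$ after a success, and is uniform on the other actions after a failure. Continuity forces $\theta_A(0)=0$. We take $\theta_A:\mathbb R\to[0,1)$ to be locally Lipschitz and positive away from zero, with right derivative $\eta_A>0$ at zero. One choice is $\theta_A(z)=\tanh(\eta_A|z|)$. These rules satisfy all eight conditions. For (A2) and (B3), note that $(1-\theta)t+\theta\ge t^{1-\theta}$.

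We use three results of BMR: their Theorem 3.1, their Lemma 4.1, and a special case of their Theorem 5.1.

**Fact 1.** *For $\epsilon>0$ the state has a unique invariant distribution $\mu=\mu(F,G,\epsilon)$.*

**Fact 2.** *Under (A1), $\mu$ is weakly continuous in $(F,G)$, and its limit points as $\epsilon\to0$ are invariant for the tremble-free process.*

**Fact 3.** *Assume (A1)–(A5) and $\epsilon=0$. Suppose no payoff equals its recipient's aspiration, exactly one outcome is a success for both players, and no action succeeds against every action of the opponent. Then, from any initial distribution, that outcome is almost surely played in all but finitely many periods.*

### 3.2 Consistency and Efficiency

Let $\psi(c)=\int\gamma(c)\,d\mu$ be the long run frequency of $c$, and let $(\hat F,\hat G)$ be the average payoffs under $\psi$. The *inconsistency* of the aspirations is $\max\{|F-\hat F|,|G-\hat G|\}$. They are *consistent* if it is zero. The *shortfall* is the largest $t$ such that some feasible vector weakly dominates $(\hat F+t,\hat G+t)$.

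Fix an outcome $c^*=(a^*,b^*)$ with payoffs $(f^*,g^*)$. Define the *gap* $x$, the frequency $\rho$ of other outcomes, and the *error* $e(\epsilon)$ by
$$x=\max\{|F-f^*|,|G-g^*|\},\qquad \rho=1-\psi(c^*),\qquad e(\epsilon)=\inf_{F,G}\max\{x,\rho\}.$$
Play of $c^*$ is an *equilibrium with nearly consistent aspirations* (ENCA), as defined in BMR's Section 4, exactly when $\liminf_{\epsilon\to0}e(\epsilon)=0$. It is an *equilibrium with consistent aspirations* (ECA) if this remains true with the infimum restricted to consistent aspirations.

We say that $c^*$ is:

- *untied* if $f(c)\ne f^*$ and $g(c)\ne g^*$ for all $c\ne c^*$;
- *cooperative* if it is untied, no outcome is better for both players, every row contains an outcome with $f<f^*$, and every column contains one with $g<g^*$;
- *exceptional* if it is cooperative, $m=n=2$, and the outcome at which both players deviate is worse for both.

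The row and column conditions say that each player gets more than his pure maxmin payoff. Apart from ties, the cooperative outcomes are therefore those covered by BMR's Theorem 6.2.

The players' *doubts* are $u=1-\alpha(a^*)$ and $v=1-\beta(b^*)$. Put $d=\max\{u,v\}$, so that $d\le1-\gamma(c^*)$.

For untied $c^*$, fix $x_0>0$ smaller than every $|f(c)-f^*|$ and $|g(c)-g^*|$ with $c\ne c^*$. When $x\le x_0$, success or failure at $c\ne c^*$ does not depend on the aspirations. By (A1)–(A3) and compactness, there is then $\kappa\in(0,1/2)$ such that, after any $c\ne c^*$,
$$\text{a successful action has weight}\ge\kappa,\quad\text{and every alternative to a failed action has weight}\ge\kappa.\tag{1}$$

Constants may depend on the game, the rules and the tremble distributions, but never on $\epsilon$, the state or the aspirations. We write $X\asymp Y$ if $X/Y$ stays between two positive constants for small $\epsilon$.

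### 3.3 Two Preliminary Results

The first lemma says that if $c^*$ is played most of the time, learning must restore it about as often as trembles disturb it. Comparing entry and exit rates is familiar from Ellison (2000). Here we need a version that is uniform in the aspirations.

**LEMMA 3.1** *Let $V=\{d\le r\}$ with $r>0$, and let $U$ be a Borel set of states disjoint from $V$. Suppose that from every state the process is in $U$ after $N$ periods with probability at least $p\epsilon$, where $0<p\le1$. Let $Q$ be the supremum, over initial states in $U$, of the probability that the tremble-free process reaches $V$ before returning to $U$. If $\rho\le pr/(8N)$, then $Q\ge p\epsilon/(2N)$.*

**Proof.** By Markov's inequality, $\mu(V^c)\le\rho/r\le p/(8N)$. Run the stationary process. Call a passage from $V$ to $U$ an *ascent*, and one from $U$ to $V$ a *descent*, if its intermediate states lie outside $U\cup V$. Ascents and descents alternate, so they begin with the same expected frequency $\phi$.

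If the state is in $V$ at date $0$ and in $U$ at date $N$, an ascent begins at one of the dates $0,\dots,N-1$. Hence $N\phi\ge\mu(V)p\epsilon\ge\frac78p\epsilon$.

Descents without a tremble have frequency at most $Q$. Every other descent includes a tremble made from a state outside $V$, and distinct descents include distinct trembles. These descents therefore have frequency at most $2\epsilon\mu(V^c)\le p\epsilon/(4N)$. Thus $Q\ge(\frac78-\frac14)p\epsilon/N$. ■

For upper bounds, let $\bar\epsilon=1-(1-\epsilon)^2\le2\epsilon$ be the probability that someone trembles. Write the transition kernel as $(1-\bar\epsilon)P_0+\bar\epsilon R$, where $P_0$ is the tremble-free kernel. Iterating the invariance equation gives
$$\mu=\bar\epsilon\sum_{t\ge0}(1-\bar\epsilon)^t\,\mu RP_0^t.\tag{2}$$

**LEMMA 3.2** *Suppose that from every state, with probability at least $p$, the tremble-free process departs from $c^*$ in at most $N$ periods altogether. Then $\rho\le2\epsilon(N+1)/p$.*

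**Proof.** By the strong Markov property, the probability of $j(N+1)$ or more departures is at most $(1-p)^j$. The expected number of departures is therefore at most $(N+1)/p$ from any state. Apply (2). ■

## 4 The Speed of Cooperation: General Results

Let $\omega(x)\ge0$ be the largest amount by which one play of $c^*$ can reduce either doubt, over all states and all aspirations with gap at most $x$. By (A1) and (B1), $\omega(0)=0$. Under (B2) as well, $\omega(x)=O(x)$.

**THEOREM 4.1** *Assume (A1)–(A3) and (B1). Suppose either that $c^*$ is untied and $m,n\ge3$, or that $c^*$ is cooperative and not exceptional. There are $z,\rho_0>0$ such that, for all small $\epsilon$ and all aspirations with gap $x\le x_0$,*
$$\omega(x)\le z/\Lambda\quad\text{implies}\quad\rho\ge\rho_0.$$
*In particular, $\rho\ge\rho_0$ when the gap is zero. Under (B2), $e(\epsilon)$ is at least a positive constant times $1/\Lambda$.*

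**Proof.** We first show that, without trembles, every outcome $c\ne c^*$ leads into $U=\{d\ge\kappa\}$. Some player deviates at $c$. If he succeeds, (1) gives his deviation weight at least $\kappa$. If he fails and has at least three actions, (1) gives that weight to another deviation.

There remains the case in which every deviator has two actions and fails. This arises only under the second hypothesis. Both players cannot be deviating, since $c^*$ is not exceptional. If only A deviates, column $b^*$ consists of $c^*$ and $c$, so $g(c)<g^*$. Then B fails with $b^*$, and $v\ge\kappa$ by (1). The case in which only B deviates is the same.

Apply Lemma 3.1 with $r=\kappa/2$, $N=1$ and $p=\nu^A(u\ge\kappa)>0$. A tremble-free path from $U$ to $V$ that does not return to $U$ consists entirely of plays of $c^*$. It needs at least $\kappa/(2\omega(x))$ of them, each made from a state with $\gamma(c^*)\le1-\kappa/2$. Hence
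$$Q\le\exp\left(-\frac{\kappa^2}{4\omega(x)}\right),$$
with $Q=0$ if $\omega(x)=0$. If $\omega(x)\le\kappa^2/(8\Lambda)$, then $Q\le\epsilon^2$, which is less than $p\epsilon/2$ for small $\epsilon$. The lemma gives $\rho>p\kappa/16$. ■

Players might hope to do better by sharing their time among several efficient outcomes. The next result rules this out. Call a game *generic* if $f$ and $g$ are one-to-one and no weighted sum $h_w=wf+(1-w)g$, with $w\in[0,1]$, is maximized at three or more outcomes.

**THEOREM 4.2** *Assume (A1)–(A3), (B1) and (B2). In a generic game with $m,n\ge3$, there is $z>0$ such that, for all small $\epsilon$ and all aspirations,*
$$\text{inconsistency}+\text{shortfall}\ \ge\ \frac{z}{\log(1/\epsilon)}.$$

**Proof.** Otherwise both terms are $o(1/\Lambda)$ along some sequence of aspirations and tremble probabilities with $\epsilon\to0$. By the minimax theorem, the shortfall equals
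$$\min_{w\in[0,1]}\ \sum_c\psi(c)\Big[\max_{c'}h_w(c')-h_w(c)\Big].$$
Pass to a subsequence on which the minimizing weights converge to some $w$, and let $M$ be the set of maximizers of $h_w$. Outside $M$ the brackets are eventually bounded away from zero. So $\psi(M^c)=o(1/\Lambda)$.

We claim that some $c^*\in M$ has $\rho=o(1/\Lambda)$. This is immediate if $M$ is a singleton. Otherwise $M=\{c^*,c'\}$, labelled so that $\psi(c^*)\ge\psi(c')$ along a further subsequence. Since $h_w(c^*)=h_w(c')$ and payoffs are distinct, one player, say B, strictly prefers $c^*$ to $c'$. Both $\hat G$ and $G$ then eventually lie in a compact interval above $g(c')$.

So B fails at $c'$. He has an action that is used in neither $c^*$ nor $c'$. By (A1), (A3) and compactness, this action receives weight at least some $\kappa'>0$ after $c'$, unless he trembles. Stationarity gives $\psi(M^c)\ge(1-\epsilon)\kappa'\psi(c')$, which proves the claim.

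The gap from $c^*$ is at most the inconsistency plus $O(\rho)$. It too is $o(1/\Lambda)$, contradicting Theorem 4.1. ■

We next show that the logarithm is the right order.

**THEOREM 4.3** *Assume (A1)–(A5) and (B3), and let $c^*$ be cooperative. There is $z>0$ such that aspirations $(f^*-z/\Lambda,\ g^*-z/\Lambda)$ give $\rho=O(\sqrt\epsilon)$. If (B1) and (B2) also hold and $c^*$ is not exceptional, then $e(\epsilon)\asymp1/\Lambda$.*

**Proof.** Temporarily raise both payoffs at $c^*$ by one, and set aspirations at the original $(f^*,g^*)$. Fact 3 applies, so $c^*$ is eventually played from every state. Until its first play, the change in payoffs has no effect.

Thus, in the original game at gap zero, each state admits a finite sequence of outcomes that ends in $c^*$ and has positive tremble-free probability. By (A1), this probability is continuous in the state and the aspirations. Compactness yields $N$ and $p>0$ such that, for all small gaps and from every state, $c^*$ is played within $N$ periods with probability at least $p$.

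Put $q=p/(2N)$. At some date $t<N$ we have $E\gamma_t(c^*)\ge2q$, so $\gamma_t(c^*)\ge q$ with probability at least $q$. Now take aspirations $(f^*-x,g^*-x)$ with $x>0$ small, and let $k$ be the larger of the two exponents in (A2) at $c^*$. As in BMR's inequality (7), $c^*$ is then played forever with conditional probability at least $\prod_{j\ge0}q^{k^j}=q^{1/(1-k)}$. Lemma 3.2 gives
$$\rho\le2\epsilon(N+1)\,q^{-1-1/(1-k)}.\tag{3}$$
By (B3) we may take $1-k\ge\eta x$ for a constant $\eta>0$. The choice $x=2\log(1/q)/(\eta\Lambda)$ gives $\rho=O(\sqrt\epsilon)$. The last assertion follows from Theorem 4.1. ■

Hence Theorem 4.2 is sharp, for rules satisfying all eight conditions, whenever a cooperative outcome lies on the Pareto frontier of the feasible set.

Inequality (3) also shows that (B1) cannot be dropped. Let $\delta_a$ be the point mass at $a$, let $\bar\alpha$ be the uniform strategy, and consider the rule
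$$\alpha'=(1-s)\,\frac{\alpha+\delta_a}{2}+s\bar\alpha,\qquad s=\min\{1/2,\ (F-f)^+\}.$$
It satisfies (A1)–(A5) and (B2), with $k=1/2$. So $e(\epsilon)=O(\epsilon)$ at every cooperative outcome. Such a player forms habits: he grows attached to an action even when it mildly disappoints him.

## 5 Bush–Mosteller Learning: Exact Rates

In this section both players use Bush–Mosteller rules and $c^*$ is cooperative. For gaps at most $x_0$, the steps taken after outcomes other than $c^*$ lie in a fixed interval $[\theta_-,\theta_+]\subset(0,1)$.

**LEMMA 5.1** *For every $\delta>0$ there is $\kappa_1>0$ with the following property. For gaps at most $x_0$ and from any state with $d\ge\delta$, with probability at least $\kappa_1$ the tremble-free process gives every action of both players weight at least $\kappa_1$ two periods later.*

**Proof.** Some outcome $(a,b)\ne c^*$ has probability at least $\delta/(mn)$. At least one player, say B, fails there. A play of this outcome leaves every weight at least $1-\theta_+$ times its old value, and gives B's other actions weight at least $\theta_-/(n-1)$. So $a$ and all of B's actions now have weights bounded away from zero.

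Choose $b'$ with $f(a,b')<f^*$. The outcome $(a,b')$ follows with probability bounded away from zero, and A fails there. All weights are then bounded away from zero. ■

### 5.1 Dilemmas with More than Two Actions

Call the game a *dilemma* at $c^*$ if:

(a) a player who keeps to $c^*$ is hurt by any deviation of the other, so that $f(a^*,b)<f^*$ for $b\ne b^*$ and $g(a,b^*)<g^*$ for $a\ne a^*$;

(b) some outcome $\hat c$ at which both players deviate is worse than $c^*$ for both.

An example is the graded Prisoners' Dilemma. Each player chooses a contribution from $\{0,1,\dots,m-1\}$, which costs him one per unit and gives his opponent $\lambda>1$ per unit. An irrational $\lambda$ avoids ties.

Let $\mathrm{Li}_2(y)=\int_0^y-\log(1-t)\,dt/t$ be the dilogarithm, and set
$$u_0=\frac{m-2}{m-1},\qquad v_0=\frac{n-2}{n-1},\qquad \Gamma=\frac{\mathrm{Li}_2(u_0)}{\eta_A}+\frac{\mathrm{Li}_2(v_0)}{\eta_B}.$$

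**THEOREM 5.1** *Let the players use Bush–Mosteller rules in a dilemma at a cooperative outcome $c^*$, with $\max\{m,n\}\ge3$.*

*(i) If $0<z<\Gamma$, then for small $\epsilon$, $\rho$ is bounded away from zero uniformly over aspirations with gap at most $z/\Lambda$.*

*(ii) If $z>\Gamma$, there is $\zeta>0$ such that aspirations $(f^*-z/\Lambda,\ g^*-z/\Lambda)$ give $\rho\le\epsilon^\zeta$ for small $\epsilon$.*

*Consequently $e(\epsilon)\log(1/\epsilon)\to\Gamma$.*

**Proof.** Consider an outcome other than $c^*$. If A deviates and fails, his doubt becomes $(1-\theta)u+\theta u_0$. Otherwise he either deviates and succeeds or, by (a), plays $a^*$ and fails. In both cases his doubt becomes $(1-\theta)u+\theta$. Writing $\tilde u=\min\{u,u_0\}$ and $\tilde v=\min\{v,v_0\}$, we therefore have
$$\tilde u'\ge\tilde u+\theta_-(u_0-\tilde u),\qquad \tilde v'\ge\tilde v+\theta_-(v_0-\tilde v).\tag{4}$$

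(i) Say $m\ge3$, so that $u_0\ge1/2$. Fix $\delta\in(0,1/8)$ and let
$$U=\{u\ge u_0-\delta,\ v\ge v_0-\delta\},\qquad V=\{d\le\delta\}.$$
Choose $N$ with $(1-\theta_-)^{N-1}\le\delta$. Suppose A trembles to $u\ge1/2$, and then deviates for $N-1$ periods in which nobody trembles. His doubt stays at least $1/2$, and by (4) the state ends in $U$. For $\epsilon\le1/2$, Lemma 3.1 thus applies with $p=8^{-N}\nu^A(u\ge1/2)$. It suffices to show that $Q=o(\epsilon)$.

Put $\sigma_i=(1+\delta)\eta_iz/\Lambda$ for $i=A,B$. For small $\epsilon$, a play of $c^*$ leaves $u'\ge e^{-\sigma_A}u$ and $v'\ge e^{-\sigma_B}v$. This includes the case in which $c^*$ is a failure, since doubt then rises. Define
$$I(\gamma)=\frac{\mathrm{Li}_2(\tilde u)}{\sigma_A}+\frac{\mathrm{Li}_2(\tilde v)}{\sigma_B},\qquad H=e^{-(1-\delta)I}.$$
We have
$$\int_{e^{-\sigma}u}^u-\log(1-t)\,\frac{dt}{t}\le-\sigma\log(1-u).$$
So a play of $c^*$ lowers $I$ by at most $-\log(1-u)-\log(1-v)=-\log\gamma(c^*)$.

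From a state outside $U$, any other outcome raises $I$ by at least $\theta_-\delta/\max\{\sigma_A,\sigma_B\}$, by (4) and $\mathrm{Li}_2'\ge1$. For small $\epsilon$ it therefore multiplies $H$ by at most $\delta$. Writing $q=1-\gamma(c^*)$, we obtain outside $U$
$$E[H'\mid\gamma]\le\big[(1-q)^\delta+\delta q\big]H\le H.$$

From a state in $U$, the first step leads to a state with
$$I\ge I_1=\frac{\mathrm{Li}_2(u_0-2\delta)}{\sigma_A}+\frac{\mathrm{Li}_2((v_0-2\delta)^+)}{\sigma_B},$$
once $\sigma_A,\sigma_B\le\delta$. On $V$ we have $I\le I_0=\mathrm{Li}_2(\delta)(\sigma_A^{-1}+\sigma_B^{-1})$. After the first step, $H$ is a supermartingale until the process enters $U\cup V$. Optional stopping gives
$$Q\le e^{-(1-\delta)(I_1-I_0)}=\epsilon^{\xi(\delta)},$$
where $\xi(\delta)$ does not depend on $\epsilon$ and tends to $\Gamma/z>1$ as $\delta\to0$. A small enough $\delta$ proves (i).

(ii) Fix $\delta>0$ with $u_0+\delta<1$ and $v_0+\delta<1$. From any state, the tremble-free process reaches $\{u\le u_0+\delta,\ v\le v_0+\delta\}$ within a bounded number of periods, with probability bounded away from zero. Indeed, if $d\le\delta$ it is already there. Otherwise apply Lemma 5.1, and then let $\hat c$ be played repeatedly. Each play moves the doubts at least a fraction $\theta_-$ of the way to $u_0$ and $v_0$, and leaves every weight at least $1-\theta_+$ times its old value.

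Now let $\sigma_i=-\log(1-\theta_i(z/\Lambda))$, so that $\sigma_i\sim\eta_iz/\Lambda$. From doubts $(u,v)$, the outcome $c^*$ is played forever with probability
$$\prod_{t\ge0}(1-ue^{-\sigma_At})(1-ve^{-\sigma_Bt})\ \ge\ (1-u)(1-v)\exp\left(-\frac{\mathrm{Li}_2(u)}{\sigma_A}-\frac{\mathrm{Li}_2(v)}{\sigma_B}\right),$$
where we have compared the sum of logarithms over $t\ge1$ with an integral. Lemma 3.2 gives $\rho\le\epsilon^{1-\Gamma_\delta/z+o(1)}$, where $\Gamma_\delta$ is defined like $\Gamma$ with $u_0+\delta$ and $v_0+\delta$. Choose $\delta$ so that $\Gamma_\delta<z$. ■

The payoffs disappear from the constant because failures bring the doubts down only as far as $u_0$ and $v_0$, however severe those failures are. The remaining distance must be covered by weak reinforcement.

With three actions each and common sensitivity $\eta$, we get $\Gamma=2\,\mathrm{Li}_2(1/2)/\eta\approx1.16/\eta$. As the number of actions grows, $\Gamma$ rises to $\pi^2/(3\eta)$. For three actions and $\eta=1$, the leading term $\Gamma/\Lambda$ falls to $0.01$ only when $\epsilon$ is below $10^{-50}$.

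### 5.2 The Prisoners' Dilemma and Coordination Games

When $m=n=2$ the constant $\Gamma$ vanishes, and a different rate takes over. Let $c^*$ be exceptional. Call the cooperative actions C and the others D. Define
$$\ell_A=-\log\big(1-\theta_A(f(D,D)-f^*)\big),$$
and define $\ell_B$ likewise. Let $\ell_-$ and $\ell_+$ be the smaller and the larger of the two.

**THEOREM 5.2** *Let the players use Bush–Mosteller rules, and let $c^*$ be exceptional. There is $K_0$ such that, for small $\epsilon$,*
$$\frac{\exp\big(-\sqrt{2\ell_+\Lambda}\big)}{K_0\sqrt\Lambda}\ \le\ e(\epsilon)\ \le\ \frac{K_0\exp\big(-\ell_-\sqrt{2\Lambda/\ell_+}\big)}{\sqrt\Lambda}.$$
*In particular, if $\ell_A=\ell_B=\ell$, then $e(\epsilon)\asymp\Lambda^{-1/2}e^{-\sqrt{2\ell\Lambda}}$. For any $\ell_A$ and $\ell_B$, $\rho$ stays bounded away from zero as $\epsilon\to0$ when the gap is zero.*

**Proof.** Since $c^*$ is cooperative, a player who uses C against D fails. By (1), the unilateral deviations CD and DC lead into $U=\{d\ge\kappa\}$. Put $p=\nu^A(u\ge\kappa)$.

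*Step 1: the lower bound.* Take any aspirations and let $y=\max\{x,\rho\}>0$ and $W=\log(1/y)$. We may assume that $y$ is smaller than any prescribed constant. Lemma 3.1, with $N=1$ and $r=8y/p$, gives $Q\ge p\epsilon/2$.

A path counted in $Q$ uses only CC and DD. Suppose it starts with $v\ge\kappa$, the case $u\ge\kappa$ being the same, and put $w=-\log v$. For a suitable constant $K$, a play of CC raises $w$ by at most $\sigma=Ky$, and a play of DD raises it by at most $L=\ell_++Ky$. Define the nondecreasing function
$$\Phi(w)=\int_0^w\min\{(t/L-1)^+,\ e^{-t}/\sigma\}\,dt.$$
The two terms in the minimum give, respectively,
$$\Phi(w+L)-\Phi(w)\le w,\qquad \Phi(w+\sigma)-\Phi(w)\le e^{-w}=v.$$
Consider $e^{\Phi(w)}$ along the tremble-free process, and set it to zero from the first unilateral deviation onward. This is a supermartingale, because its expected growth factor is at most
$$(1-u)(1-v)e^{v}+uv\,e^{w}\le(1-u)+u=1.$$
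Hence $Q\le\exp\big(\Phi(\log(1/\kappa))-\Phi(\log(1/r))\big)$, and the first term in the exponent is bounded.

Let $T=W-\log W-K_1$, where $K_1\ge0$ satisfies $e^{K_1}\ge K/\ell_+$. For $0\le t\le T$ we have $e^{-t}/\sigma\ge W/\ell_+\ge t/L$. Also $L\le T\le\log(1/r)$ when $y$ is small. So $\Phi(\log(1/r))\ge(T-L)^2/(2L)$, and the two bounds on $Q$ give
$$\frac{(T-L)^2}{2L}\le\Lambda+O(1).$$
Since $yW^2$ is bounded, we may replace $L$ by $\ell_+$ in the denominator. It follows that $W-\log W\le\sqrt{2\ell_+\Lambda}+O(1)$. Therefore $W\le\sqrt{2\ell_+\Lambda}+\frac12\log\Lambda+O(1)$, as required.

*Step 2: the upper bound.* Take aspirations $(f^*-x,g^*-x)$ with $x>0$ small, and now let $W=\log(1/x)$. A play of DD multiplies the two doubts by $e^{-l}$ and $e^{-L}$ in some order, where $l\le L$, $l=\ell_-+O(x)$ and $L=\ell_++O(x)$. For a suitable constant $K$, a play of CC multiplies each doubt by a factor between $e^{-Kx}$ and $e^{-x/K}$.

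If $d<\kappa$, the doubts fall while CC is played. The first departure, if there is one, is then unilateral with conditional probability at least $1/2$, and so leads into $U$. From $U$ we may apply Lemma 5.1. Thus from any state, with probability bounded away from zero, either there is no departure at all, or after at most three departures both doubts lie in $[\kappa_1,1-\kappa_1]$.

From such a state consider $J=\lceil(W-\log W)/l\rceil$ successive stages. Stage $j$, for $j=0,\dots,J-1$, consists of at most $e^{lj}$ plays of CC followed by one play of DD. The stages contain $O(1/(xW))$ plays of CC in all, which together multiply each doubt by at least $1/2$ when $x$ is small. During stage $j$, therefore,
$$d\le(1-\kappa_1)e^{-lj},\qquad uv\ge\tfrac14\kappa_1^2\,e^{-(l+L)j}.$$
By Bernoulli's inequality, each permitted run of CC has probability at least
$$\big(1-(1-\kappa_1)e^{-lj}\big)^{2e^{lj}}\ge\kappa_1^2.$$
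There are at least $e^{lj}$ permitted lengths, counting zero. So stage $j$ is completed with conditional probability at least $\frac14\kappa_1^4e^{-Lj}$.

After the last stage $d\le xW$. Along an infinite run of CC the doubts then sum to $O(W)$, so that run has probability at least $e^{-O(W)}$. Multiplying these probabilities and applying Lemma 3.2 with $N=J+3$, we obtain a constant $K_2$ such that
$$\log\rho\le-\Lambda+\frac{\ell_+}{2\ell_-^2}(W-\log W)^2+K_2W.$$
Choose $W>1$ to solve $W-\log W=\ell_-\sqrt{2\Lambda/\ell_+}-K_3$. The right side becomes $(K_2-K_3\ell_+/\ell_-^2+o(1))W$. For a large constant $K_3$, this gives $\rho\le x^2$. Finally,
$$x=e^{-W}\asymp\Lambda^{-1/2}\exp\big(-\ell_-\sqrt{2\Lambda/\ell_+}\big).$$

*Step 3: gap zero.* Now CC leaves the state unchanged. Start the tremble-free process in $U$. After $j$ plays of DD and no unilateral deviation, $\kappa e^{-\ell_+j}\le d\le e^{-\ell_-j}$. The wait for the next departure has mean at most $1/d$. That departure is DD with probability $uv/(1-\gamma(c^*))\le d$. The expected return time to $U$ is thus at most
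$$\bar T=\kappa^{-1}\sum_{j\ge0}e^{\ell_+j-\ell_-j(j-1)/2}<\infty.$$
The $i$-th return time $\tau_i$ has mean at most $i\bar T$. Since $\bar\epsilon\,\mu R(U)\ge p\epsilon$, equation (2) and Jensen's inequality, applied to $(1-\bar\epsilon)^{\tau_i}$, give
$$\mu(U)\ge p\epsilon\sum_{i\ge0}(1-\bar\epsilon)^{i\bar T}\ge\frac{p\epsilon}{\bar\epsilon\bar T}\ge\frac{p}{2\bar T}.$$
Hence $\rho\ge\kappa p/(2\bar T)$. ■

For identical players in the Prisoners' Dilemma, the order of the error depends only on the response to mutual defection. The temptation and sucker's payoffs affect only the constant factors. This rate is fragile. If each player is given a second copy of D, Theorem 5.1 applies and the error becomes logarithmic.

## 6 Consequences for ECA and ENCA

The upper bounds so far allow aspirations to be slightly inconsistent. In symmetric games, exact consistency yields the same rates. Following BMR, call a game *symmetric* if the players have the same actions, rules and tremble distributions, and $f(a,b)=g(b,a)$. Let $x^*(\epsilon)$ be the infimum of the gap over consistent aspirations. It measures how close equilibrium payoffs can come to $(f^*,g^*)$.

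**THEOREM 6.1** *In a symmetric game, let $c^*=(a^*,a^*)$ be cooperative and be the unique maximizer of $f+g$.*

*(i) If $m\ge3$ and (A1)–(A5) and (B1)–(B3) hold, then $x^*(\epsilon)\asymp1/\Lambda$.*

*(ii) If $m\ge3$, the rules are Bush–Mosteller and the game is a dilemma at $c^*$, then $\Lambda x^*(\epsilon)\to\Gamma$.*

*(iii) If $m=2$ and the rules are Bush–Mosteller, then $x^*(\epsilon)\asymp\Lambda^{-1/2}e^{-\sqrt{2\ell\Lambda}}$, where $\ell=\ell_A=\ell_B$.*

**Proof.** Every other outcome lowers $f+g$ by at least some $\Delta>0$. Consistent aspirations therefore satisfy
$$2x\ge f^*+g^*-\hat F-\hat G\ge\Delta\rho.$$
The lower bounds now follow from Theorems 4.1, 5.1(i) and 5.2. In case (iii), symmetry makes $c^*$ exceptional.

In each case the corresponding upper bound supplied a common aspiration $F=f^*-x$, with $x$ of the required size and $\rho=o(x)$. At this aspiration $\hat F\ge f^*-O(\rho)>F$ for small $\epsilon$. For any common aspiration, symmetry and Fact 1 give $\hat F=\hat G\le f^*$. So $\hat F-F$ is positive at $F=f^*-x$ and nonpositive at $F=f^*$. By Fact 2 it vanishes somewhere between. ■

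Consistency also implies $x=O(\rho)$. So in all three cases, at any consistent aspirations, the average number of noncooperative periods per tremble is $\epsilon^{-1+o(1)}$. BMR liken the response to a deviation to a trigger strategy. For the rules studied here, the punishment grows almost as fast as the interval between trembles.

We turn to the two definitions of ENCA. The one in BMR's Section 4 lets aspirations vary with $\epsilon$. The one in their Section 2, which they state to be equivalent under (A1), does not. It asks for aspirations $(F,G)$ and a limit point $\mu^*$ of $\mu(F,G,\epsilon)$, as $\epsilon\to0$, whose average payoffs are $(F,G)$. Call this a *fixed-aspiration equilibrium*.

**THEOREM 6.2** *(i) Under (A1)–(A3) and (B1), if $m,n\ge3$, no fixed-aspiration equilibrium is concentrated on an untied outcome.*

*(ii) Under Bush–Mosteller rules, every cooperative outcome of every game is an ENCA, but none is a fixed-aspiration equilibrium.*

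*(iii) Under Bush–Mosteller rules, the following game has no fixed-aspiration equilibrium.*

| | C | D |
|---|---|---|
| **C** | (1,1) | (0,0) |
| **D** | (0,0) | (0,0) |

**Proof.** A fixed-aspiration equilibrium concentrated on $c^*$ has gap zero, and has $\rho\to0$ along a sequence of trembles. Theorems 4.1 and 5.2 exclude this. Theorem 4.3 shows that cooperative outcomes are ENCA. This proves (i) and (ii).

In (iii), an equilibrium must have $F=G\in[0,1]$. Part (ii) excludes $F=1$. If $0<F<1$, Facts 2 and 3 show that every limit point $\mu^*$ plays CC with probability one, so its payoff is $1\ne F$.

If $F=0$, learning changes the state only after CC, and then raises the weights on C. Each player's weight on C is therefore at least the weight drawn at his latest tremble. These draws are independent, so for every $\epsilon$,
$$\hat F\ge\int\alpha(C)\,d\nu^A\int\beta(C)\,d\nu^B>0.$$
This excludes $F=0$. ■

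BMR's existence and cooperation theorems are stated for the Section 4 definition, and under that definition they are unaffected. The freedom to approach the cooperative payoffs slowly from below is essential to them.

## 7 Conclusion

For learners who do not reinforce failure and have bounded sensitivity, realistic aspirations weaken the reinforcement on which cooperation depends. In generic games with at least three actions per player, the resulting error is at least of order $1/\log(1/\epsilon)$. For Bush–Mosteller learners it vanishes more slowly than any power of $\epsilon$ at every cooperative outcome of every game.

Three limits to these results should be kept in mind.

(1) The logarithmic bound uses (A2) and (A3) at every mixed strategy, as BMR require in their footnotes 14 and 15. Rules under which the failure of a very unlikely action has a very small effect lie outside these assumptions.

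(2) We have used the continuous state space of BMR's main model. Their Section 7 works on a finite grid, where finitely many mutual defections can remove all doubt. Our bounds do not apply there.

(3) In asymmetric games our upper bounds concern nearly consistent aspirations. The lower bounds cover exact and near consistency alike.

Several questions remain. The exact constant is unknown outside dilemmas, and the two bounds in Theorem 5.2 differ when $\ell_A\ne\ell_B$. It would also be useful to know whether aspirations that fall quickly during a breakdown, and so restore the reward from cooperating, can escape the logarithmic bound.
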